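# Ties in Loopy Belief Propagation for Bipartite b-Matching: With 0/1 Weights, Exponential Oscillation Starts at b = 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-product belief propagation (BP) finds the maximum weight perfect b-matching of $K_{n,n}$ in $O(n)$ iterations when the weights are bounded integers and the optimum is unique. We determine what remains of this bound when the optimum is not unique, for synchronous, undamped BP with the standard initialization. For 0/1 weights and $b\in\{1,n-1\}$, the messages enter a cycle of length at most 6 within $O(n)$ iterations. For every $2\le b\le n-2$, we construct 0/1 weights on which both the time to enter the cycle and its length are $2^{\Omega(n)}$. We also prove a matching upper bound of $2^{O(n)}$ for bounded integer weights, uniformly in $b$.

## 1 INTRODUCTION

Bipartite b-matching is one of the few problems on which loopy belief propagation is known to be exact. Huang and Jebara [7] showed that the guarantee of Bayati, Shah and Sharma [2] for ordinary matching extends to every $b$. If the weights are bounded integers and the optimum is unique, BP finds it in $O(n)$ iterations. The number of iterations in this bound does not depend on $b$.

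Uniqueness is a strong assumption when the weights are small integers. If they record only whether a supplier can serve a customer, there are often many optima. Huang and Jebara close by observing that their bound becomes infinite in this case. One might still hope that the messages settle quickly into a fixed point or a short oscillation, so that an implementation could wait for this and then break the ties.

We show that for 0/1 weights this hope is justified when $b=1$ and fails as soon as $b=2$. The table gives the worst case over tied instances, for synchronous, undamped BP with the standard initialization.

| Weights | Degree | Transient | Period |
|---|---|---|---|
| $\{0,1\}$ | $b\in\{1,n-1\}$ | $O(n)$ | at most 6 |
| $\{0,1\}$ | each $2\le b\le n-2$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $\{0,\dots,W\}$, fixed $W\ge2$ | each $1\le b\le n-1$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

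The constants do not depend on $b$. Thus b-matching behaves differently from matching once ties are allowed, but $b=n/2$ is no worse than $b=2$, up to a constant in the exponent. This holds even though each node has $\binom nb$ configurations.

Section 2 reviews earlier work, and Section 3 describes the message dynamics. Section 4 gives the construction, Section 5 proves the upper bound, and Section 6 treats $b=1$. Section 7 lists what remains open.

## 2 BELIEF PROPAGATION

For a unique optimum, the results of [2, 7] give convergence in $O(nW/\epsilon)$ iterations. Here $W$ bounds the weights and $\epsilon$ is the gap to the second best solution. Bayati, Borgs, Chayes and Zecchina [1] extended this to arbitrary graphs whose linear relaxation has no fractional optimum.

Less is known without uniqueness. For packing constraints, such as degree *at most* $b$, Sanghavi, Malioutov and Willsky [10] and Even and Halabi [3] relate the failure of BP to fractional optima. In particular, [3] shows that the even and odd iterates bracket all optimal solutions. The model of [7] requires degree *exactly* $b$, and these results do not describe its oscillations.

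The closest earlier construction is due to Holldack [6], who showed that the bound of [2] is tight up to a constant. He also combined nearly tied cycles of distinct prime half-lengths to keep BP away from good matchings for up to $\exp(\Theta(\sqrt{n\log n}))$ iterations. By Landau's theorem on least common multiples, independent cycles cannot produce periods beyond that order. Our construction makes the cycles interact and uses only two weight values.

A general upper bound follows from Lemmens and Scheutzow [9]. They show that a monotone map of $\mathbb R^N$ commuting with the addition of constants has periods at most $\binom N{\lfloor N/2\rfloor}$. For BP this gives periods $2^{O(n^2)}$ with arbitrary weights. For bounded integer weights we reduce the exponent to $O(n)$ and bound the transient as well.

Several tools are borrowed. We use dual variables to control BP as in [1], maximal length shift registers [5], and the encoding of one bit by two monotone variables [4]. Section 6 is guided by the familiar correspondence between BP and Karp–Sipser leaf removal [8, 11].

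## 3 THE b-MATCHING MESSAGE DYNAMICS

Let $U$ and $V$ be the sides of $K_{n,n}$, also called rows and columns. Let $1\le b\le n-1$, and let the weights $A_{uv}=A_{vu}$ lie in $\{0,\dots,W\}$, where $W\ge1$. A b-matching gives every node degree exactly $b$. An instance is *tied* if more than one b-matching has maximum weight.

### 3.1 THE UPDATE RULE

Write the scalar messages of [7] as $\hat\mu_{z\to z'}=\exp(A_{zz'}-2m_{z\to z'})$. Their update becomes

$$m^t_{z\to z'}=\text{the $b$th largest of }\big(A_{zk}-m^{t-1}_{k\to z}\big)_{k\ne z'},\qquad m^0=0. \tag{1}$$

This initialization is the one in [1, 2]. It corresponds to the unconstrained leaves of the unwrapped tree in [7].

Call $A_{zk}-m^{t-1}_{k\to z}$ the *score* of $k$ at $z$. Let $\alpha_z^t\ge\beta_z^t$ be the $b$th and $(b+1)$th largest scores, and put $\alpha_z^0=\beta_z^0=0$. If the two are equal, $z$ sends this value to everyone. Otherwise $z$ is *decisive*. It then *selects* the $b$ nodes of highest score, sends them $\beta_z^t$, and sends $\alpha_z^t$ to the rest.

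When the optimum is unique, every selection eventually agrees with it [7, Theorem 1; 1, Theorem 2]. A node that makes two different selections infinitely often therefore shows that the instance is tied.

The messages split into two independent *runs*. In one, $U$ sends at even times and $V$ at odd times. In the other, the sides are exchanged. The *state* of a run at time $t$ consists of its $n^2$ messages at that time.

There are two symmetries. Adding a constant to all weights adds it to all messages at odd times. Replacing $(A,b)$ by $(-A,n-b)$ negates all messages. We may therefore assume $b\le n/2$.

### 3.2 TIES KEEP THE MESSAGES BOUNDED

**Proposition 1.** *On a tied instance, every message lies in $[-6W,6W]$.*

*Proof.* Fix an optimum $M$. Direct its edges from $V$ to $U$ and all other edges from $U$ to $V$. This digraph has diameter at most 4:

- Nodes on the same side with different partner sets are at distance 2.
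- Nodes with equal partner sets are connected through a third node with a different set, which exists because $b<n$.
- If $z,z'$ are on opposite sides and $z\to z'$ is absent, any in-neighbor of $z'$ has a partner set different from that of $z$. This gives a path of length 3.

By linear programming duality there are numbers $\pi_z$ such that, for every optimum, $A_{uv}\ge\pi_u+\pi_v$ on its edges and $A_{uv}\le\pi_u+\pi_v$ elsewhere. Choose a node $z_0$ at which two optima differ, and normalize $\pi_{z_0}=0$. The function equal to $\pi$ on $U$ and $-\pi$ on $V$ increases by at most $W$ along an arc of $M$, and does not increase along other arcs. Hence $|\pi_z|\le2W$ for all $z$.

We claim that, for every optimum, the scores at $z$ are at least $\pi_z-2W$ on its edges and at most $\pi_z+2W$ elsewhere. This holds initially. If it holds at one time, then (1) gives $m_{z\to z'}\le\pi_z+2W$ on edges of the optimum and $m_{z\to z'}\ge\pi_z-2W$ elsewhere. The claim follows at the next time.

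Applying the claim to the two optima that differ at $z_0$ gives $-2W\le\beta^t_{z_0}\le\alpha^t_{z_0}\le2W$. Applying it to $M$ gives

$$\alpha_z^t\le\max(4W,\;W-\beta_k^{t-1})\quad(zk\in M),$$
$$\beta_z^t\ge\min(-4W,\;-\alpha_k^{t-1})\quad(zk\notin M).$$

Each $z\ne z_0$ has an alternating path to $z_0$ of length at most 4 that starts inside $M$, and another that starts outside $M$. Iterating the two inequalities along these paths proves the bound. □

The messages are integers, so on a tied instance they are eventually periodic. The *period* $P$ is the least positive even number such that $m^{t+P}=m^t$ for all large $t$. The *transient* $\tau$ is the first time from which this equality holds. Both are invariant under the two symmetries. We use the same terms for a single run.

## 4 PROOF OF EXPONENTIAL OSCILLATION

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $n$ and every $2\le b\le n-2$, some tied instance with weights in $\{0,1\}$ has $\tau\ge2^{\gamma n}$ and $P\ge2^{\gamma n}$. For $b\in\{1,n-1\}$, the same holds with weights in $\{0,1,2\}$.*

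The plan is to make BP run a shift register. The difficulty is starting it from zero messages, because the columns that load the register must act once and never again. We use two almost empty rows that fall out of step at the first iteration. From then on they take turns occupying one of the $b$ places at each working column. This disables the loading columns and leaves $b-1$ places for the computation, which is why we need $b\ge2$.

*Proof.* A *program* consists of variables, rules $(S,i)$ and an initial set $X_1$ of variables. The *body* $S$ is a set of variables and the *head* $i$ is a variable. A rule *fires* at step $s$ if $S\subseteq X_s$, and $X_{s+1}$ is the set of heads of the rules that fire.

**Lemma 1.1.** *For every $\ell\ge2$ there is a program with $O(\ell)$ variables and rules such that:*

1. *two variables $o,o'$ belong to every body and every $X_s$;*
2. *two rules with the same head never fire at the same step;*
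3. *if $X_s=X_{s'}$ and $s<s'$, then $s\ge2^\ell$ and $2^\ell-1$ divides $s'-s$.*

*Proof.* Let $g$ generate the multiplicative group of $\mathbb F_{2^\ell}$. We store $g^s$ in the basis $1,g,\dots,g^{\ell-1}$, using one variable for each value of each bit. Every bit of $g^{s+1}$ depends on at most two bits of $g^s$. For each bit, use one rule for each assignment to the bits it depends on.

Add a flag variable, initially present, with $\ell$ rules. Its $j$th rule requires the flag and requires that $j$ be the first position at which $g^s$ differs from $1$. The flag is then present exactly when $s\le2^\ell-1$.

Finally, add $o,o'$ to $X_1$ and to every body, and give each of them one rule with body $\{o,o'\}$. The three properties follow. □

We now build the matrix for $2\le b\le n/2$. A row and a column are *joined* if their weight is 1. All unspecified weights are 0.

Each variable $i$ has two *gate rows* $(i,j)$, with $j\in\mathbb Z_2$. The row $(i,j)$ is *on* at step $s$ if $i\in X_s$ and $j\equiv s\pmod 2$. Otherwise it is *off*. There are also two *regulator rows* $r_0,r_1$. All remaining rows are *ballast*. Gate and ballast rows are called *ordinary*.

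If $b\ge3$, divide the gate rows into full blocks of $b-2$ rows and one remainder block of at most $b-3$ rows, possibly empty. For each full block, add a new *beacon* variable to the program and to $X_1$, with one rule whose body is $\{o,o'\}$. Add its two gate rows to that block. If $b=2$, there are no blocks or beacons. Put $d_i=3$ for beacons and $d_i=2$ for the original variables.

There are five kinds of column.

- **Helpers.** Each block has $b-2$ columns joined to all its rows. The helpers of the remainder block are called *free*.
- **Rule columns.** For each rule $(S,i)$ and each $j\in\mathbb Z_2$, there are $d_i$ columns. Each is joined to the body rows $S\times\{j\}$, the head row $(i,j+1)$, and $b-2$ ballast rows.
- **Starters.** For each $i\in X_1$, there are $d_i$ columns. Each is joined to the head row $(i,1)$ and $b-1$ ballast rows.
- **Seed.** One column is joined to $b-1$ ballast rows.
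- **Dead columns.** Every remaining column is joined to all ordinary rows. One of them is also joined to $r_1$.

To assign ballast, divide the rule columns, starters and seed into as few groups of size at most $b-1$ as possible. Give each group its own $b-1$ ballast rows. Every ballast row is then joined to at most $b-1$ columns that are not dead.

We require at least $b+1$ ballast rows and at least three dead columns. The full blocks have $O(\ell)$ helpers and beacons in total, so $b+C\ell$ rows and columns suffice for an absolute constant $C$. Take $\ell=\lfloor n/(2C)\rfloor$.

Consider the run in which rows send at even times. An ordinary row or a column *offers* by sending 0 and *refuses* by sending 1. A regulator offers by sending $-1$ and refuses by sending 0. At time 0, therefore, ordinary rows offer and regulators refuse.

The *supporters* of a node are defined from the messages it has just received:

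- for a column, the regulators and joined ordinary rows that offered to it;
- for an ordinary row, the joined columns that offered to it;
- for a regulator, all columns that offered to it, and for $r_1$ also its dead column.

**Lemma 1.2.** *Every message is an offer or a refusal. Ballast rows and free helpers always offer to everyone, and dead columns always refuse everyone. At times $t\ge1$, every node other than a dead column obeys the following rule. With fewer than $b$ supporters it offers to everyone. With exactly $b$ it is decisive and offers precisely to them. With more than $b$ it refuses everyone.*

*Proof.* We use induction on time. A dead column has at least $b+1$ scores equal to 1, from the ballast, and at most one larger score. Since $b\ge2$, it sends 1.

At any other column, and at any ordinary row, supporters score 1 and all other nodes score at most 0. Moreover, at least $b+1$ scores are nonnegative. At a column these come from the ballast. At a row they come from the $b-2$ free helpers and three dead columns. At a regulator, supporters score 0 and all other nodes score $-1$. In each case (1) gives the stated rule.

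Finally, a ballast row has at most $b-1$ supporters, and a free helper has at most $(b-3)+2$. □

**Lemma 1.3.** *At time $2s$, for every $s\ge1$:*

1. *every off gate row has fewer than $b$ supporters;*
2. *every on beacon row has $b+1$ supporters;*
3. *every other on gate row has exactly $b$ supporters, namely its helpers and two columns of which it is the head;*
4. *$r_{(s+1)\bmod2}$ offers to everyone and the other regulator refuses everyone, except that at $s=1$ it offers to the free helpers, the seed and its dead column.*

*Proof.* At time 1, starters and non-free helpers have $b$ supporters, rule columns have at least $b+1$, and the seed has $b-1$. So at time 2 each gate row is supported by its helpers and its starters, which gives statements 1–3. The supporters of $r_0$ are the $b-2$ free helpers and the seed. Row $r_1$ has its dead column as well. This gives statement 4.

Suppose the statements hold at step $s$. Each rule column, starter and non-free helper then has exactly one regulator among its supporters. We examine the columns at time $2s+1$.

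A non-free helper is supported by its $b-2$ original gate rows, its off beacon row and one regulator. It returns these $b$ offers. Thus every off gate row receives offers from all its helpers.

Consider a rule column with body rows $S\times\{j\}$. Its ballast and one regulator supply $b-1$ supporters.

- If $j\not\equiv s$, at least two body rows are off, so the column refuses everyone.
- If $j\equiv s$, the head row is off and supplies the $b$th supporter. A body row supports the column exactly when it is off. So the column offers to its head, ballast and supporting regulator if the rule fires, and otherwise refuses everyone.

A starter has $b$ supporters besides its head, so it refuses its head. Together with property 2 of Lemma 1.1, these facts give statements 1–3 at step $s+1$.

The regulator that offered to everyone receives offers from the $b-2$ free helpers and from four rule columns for $o,o'$. It now refuses everyone. The other regulator receives offers only from the free helpers, since every other column has at least $b$ supporters besides it. It has at most $b-1$ supporters and now offers to everyone. □

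For $s\ge2$, the seed is decisive at time $2s+1$, and its selection contains $r_0$ and $r_1$ alternately. Hence the instance is tied. By Lemma 1.3, the state at time $2s$ determines $X_s$. Lemma 1.1 gives $\tau,P\ge2(2^\ell-1)$.

It remains to treat $b=1$ with three weight values. Use only the original gate rows, ballast rows, dead columns, and one rule column for each rule and parity. Join no ballast to the rule columns, and keep at least two ballast rows and two dead columns.

Subtract 1 from every row that is on at step 1. Up to a shift of that row's messages, this is the same as keeping its weights and letting it start by refusing. Lemma 1.2 holds as before. A rule column has one supporter, its head, when its rule fires at the correct parity. Otherwise it has at least two. By induction, the state at time $2(s-1)$ determines $X_s$. The instance is tied because two ballast rows can exchange partners. Adding 1 to all weights puts them in $\{0,1,2\}$. □

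An original gate row in the 0/1 construction is decisive exactly when it is on. The long period is therefore visible in the beliefs as well as the messages.

## 5 PROOF OF THE UPPER BOUND

**Theorem 2.** *Every tied instance with weights in $\{0,\dots,W\}$ satisfies*
$$\tau+P\le2^{O(nW\log(W+1))},$$
*with an absolute implied constant, for every $1\le b\le n-1$.*

Counting the states of a run directly gives $(12W+1)^{2n}\binom nb^n$, so we must avoid paying for the selections. We recover them from the histories of the intervals $I_z^t=[\beta_z^t,\alpha_z^t]$. A long history is needed only at a node whose interval has just changed, and this is cheap on average. The selections that remain unknown are determined by their degrees, because they contain no alternating cycle.

*Proof.* Fix one run.

**Lemma 2.1.** *Let the edges of a cycle be colored alternately red and blue. Suppose numbers $\theta_z$ satisfy $\theta_z+\theta_{z'}=A_{zz'}$ on its edges. There is no time at which every sender $z$ on the cycle sends less than $\theta_z$ on its red edge and more than $\theta_z$ on its blue edge.*

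*Proof.* Suppose this happens at time $t\ge1$. Each sender has $\beta_z^t<\theta_z<\alpha_z^t$, and it selects its red neighbor but not its blue neighbor. The red score is therefore above $\theta_z$ and the blue score is below it. Since $A_{zz'}=\theta_z+\theta_{z'}$, the same situation holds at time $t-1$. It cannot hold at time 0, when all messages are equal. □

Put $R=12W+2$. For even $t\ge2$, we define the *record* at $t$. Each node has two intervals at the times $t-2,\dots,t+1$. The node is *idle* if they are equal and *active* otherwise. For an idle node, list these two intervals. For an active node, list its intervals backward from the later one, until the list contains $R$ changes or the history ends. The record consists of these $2n$ lists and does not include $t$.

**Lemma 2.2.** *Two even times with the same record have the same state.*

*Proof.* Fix an edge $zz'$, where $z$ sends at even times. Define

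$$(y^s,J^s)=\begin{cases}(m^s_{z\to z'},\ I^s_z)&s\text{ even},\\ (A_{zz'}-m^s_{z'\to z},\ A_{zz'}-I^s_{z'})&s\text{ odd}.\end{cases}$$

By (1), $y^{s-1}$ is not interior to $J^s$, and $y^s$ is the endpoint of $J^s$ farthest from $y^{s-1}$. This has three consequences.

(a) The pair $y^{s-1},J^s$ determines $y^s$.

(b) If $J^s\not\subseteq J^{s-1}$, the two intervals determine $y^s$. For example, if $J^s$ extends farther to the right, then $y^{s-1}$ lies below its right endpoint, so $y^s$ is that endpoint.

(c) If $J^{s-1}=J^{s+1}\ne J^s$, these intervals determine $y^s$. Either (b) applies, or $J^s$ is a point, or one endpoint of $J^s$ is interior to $J^{s+1}$ and is ruled out.

Call the edge *level* if $J^{t-1}=J^t$ and this interval is not a point. We claim that on every other edge the record determines $y^t$, and also $y^{t-1}$ when $z'$ is active.

This is clear if $J^{t-1}=J^t$ is a point, so suppose the intervals differ. If $z'$ is idle, use (c) with $s=t$. If $z$ is idle, use (c) with $s=t-1$ and then (a).

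If both are active, follow $J^{t-1},J^{t-2},\dots$ backward as far as the record permits. Either we reach the point $J^0$, or we pass through $R-1=12W+1$ changes at one node. In the second case the inclusions $J^s\subseteq J^{s-1}$ cannot all hold, because the lengths are integers between 0 and $12W$. So we meet a point interval or a failed inclusion. This determines some $y^s$ with $s\le t-1$, and (a) proves the claim.

Now call a level edge *chosen* if $z$ selects $z'$ at time $t$. Equivalently, $z'$ selects $z$ at time $t-1$. If $z'$ is idle, this is also equivalent to $z'$ selecting $z$ at time $t+1$.

A node on a level edge is decisive, so it selects exactly $b$ edges. We know its selections among the non-level edges at one of the relevant times: at $t$ for $z$, at $t-1$ for an active $z'$, and, by (a), at $t+1$ for an idle $z'$. The record therefore determines every degree in the graph of chosen edges.

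Suppose two times with the same record had different chosen edges. Since the degrees agree, the symmetric difference would contain a cycle of level edges, alternately chosen and unchosen at the first time $t$. Let $\theta$ assign to each node the midpoint of its interval at time $t$ or $t-1$. On a level edge, $\theta_z+\theta_{z'}=A_{zz'}$. Coloring the chosen edges red contradicts Lemma 2.1. □

Suppose the states at times $2,4,\dots,2N$ are distinct. Each entry in a node's history occurs in at most two idle lists and at most $R+1$ active lists. An entry takes $O(\log(W+1))$ bits, including a marker for the end of its list. The average record length is thus $L=O(nW\log(W+1))$.

The $N$ records are distinct, and at least half have length at most $2L$. Hence $N\le2^{2L+2}$, which bounds the transient and period of one run. For both runs together, take the larger transient and the least common multiple of the periods. □

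## 6 PROOF OF FAST SETTLING FOR b = 1

**Theorem 3.** *If $b\in\{1,n-1\}$, every tied instance with weights in $\{0,1\}$ has $\tau=O(n)$ and $P\le6$.*

Apart from some cases caused by isolated nodes, the messages first move monotonically away from zero, as in leaf removal. This stops only when a node loses all its neighbors. We show that from then on the messages of one side keep a fixed sign, which traps the run between two copies of a monotone sequence.

*Proof.* Take $b=1$. Let $H$ be the graph of weight 1 pairs. In this section, the words edge, neighbor and isolated refer to $H$. After subtracting 1 from all weights and negating the messages, (1) becomes

$$a^t_{z\to z'}=\min_{k\ne z'}\big(c_{zk}-a^{t-1}_{k\to z}\big),\qquad a^0=0,$$

where $c$ is 0 on edges and 1 on non-edges. Call $c_{zk}-a_{k\to z}$ the *price* of $k$ at $z$. By Proposition 1, $|a|\le7$. We study the run in which $U$ sends at even times.

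A node is *open* if all its outgoing messages are positive. An open node has price at most 0 everywhere. Thus two open nodes at time $t$ imply $a^{t+1}\le0$, and this in turn implies $a^{t+2}\ge0$.

Write $p\sqsubseteq q$ if $p$ lies between 0 and $q$, inclusive. Minima and maxima preserve this order. A sequence of states of one side that is monotone for $\le$ or for $\sqsubseteq$ changes only $O(n)$ times. Indeed, all but at most one of a node's messages equal their minimum, so any change moves their minimum or their maximum.

**Lemma 3.1.**

1. *If $a^T\le0$ or $a^T\ge0$ for an even $T>0$, the run has period dividing $T$ and transient $O(Tn)$.*
2. *If one side sends only nonpositive messages from time $T$ on, the run has period 2 and transient $O(T+n)$.*

*Proof.* Two updates preserve $\le$. In part 1 the sequence $a^0,a^T,a^{2T},\dots$ is therefore monotone, and it repeats within $O(n)$ terms.

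For part 2, define $\tilde a$ by the same recursion, but cap that side's messages at 0. Let $\preceq$ mean $\ge$ on that side and $\le$ on the other. Both recursions preserve $\preceq$. We have $a^t\preceq\tilde a^t$ and $0\preceq\tilde a^t$, and hence $\tilde a^t\preceq\tilde a^{t+2}$.

Choose an even $T'\in\{T+2,T+3\}$. Then $0\preceq a^{T'}$, and from that time on $a$ obeys the capped recursion. Consequently,

$$\tilde a^{t-T'}\preceq a^t\preceq\tilde a^t\qquad(t\ge T').$$

The first inequality bounds $\tilde a$, so $\tilde a$ has period 2 after $O(n)$ steps. The two bounds then coincide. □

Let $i_U$ and $i_V$ count the isolated nodes on each side. We have $a^1_{v\to u}=1$ if $v$ has no neighbor other than $u$, and $a^1_{v\to u}=0$ otherwise. In particular, $a^2\ge-1$.

Call a message *bad* if it is positive and is sent along a non-edge by a non-isolated node. Let $t$ be the first time with a bad message, or infinity if there is none. Since $a^0,a^1\ge0$, we have $t\ge3$. Three cases follow directly from Lemma 3.1(1).

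- **Case A: $i_V\ge2$, or $i_V=1$ and $i_U=0$.** Every row receives two nonpositive prices at time 1, so $a^2\le0$.
- **Case B: $i_V=0$ and $i_U\ge1$.** Fix an isolated row. It is open at time 2. At time 3, messages to it are at most 1 and all others are at most 0. Hence $a^4\ge0$.
- **Case C: $i_V=1$, $i_U\ge2$ and $t>3$.** The isolated rows send 1 to the isolated column at time 2. That column sends only nonpositive messages at time 3. The isolated rows are then open at time 4, so $a^6\ge0$.

In the remaining cases, either $i_U=i_V\le1$, or $i_V=1$, $i_U\ge2$ and $t=3$.

**Lemma 3.2.** *In these remaining cases:*

1. *at every time $s<t$ other than 1, all non-edges into non-isolated nodes carry nonpositive messages;*
2. *for $2\le s\le t$, the messages of non-isolated nodes satisfy $a^{s-2}\sqsubseteq a^s$;*
3. *either $t=O(n)$, or the run has period 2 and transient $O(n)$.*

*Proof.* The relation $p\sqsubseteq q$ implies $c-p\sqsubseteq c-q$ if $c=0$ or $q\le0$. When there are no isolated nodes, statement 1 holds by definition and statement 2 follows by induction from $a^0=0$.

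If $i_V=1$, an isolated row sends 0 to every non-isolated column at times 0 and 2. The same argument therefore works through time 3, which covers $t=3$.

If $i_U=i_V=1$, let $p^s$ be the message between the two isolated nodes. For $1\le s\le t$, it is a minimum of positive prices from non-isolated nodes. Also $p^0=0$ and $p^1=1$. For $0\le s<t$, its receiver sends $1-p^s$ to every non-isolated node at time $s+1$, where this gives the price $p^s$. Statement 1 follows. The induction for statement 2 goes through once we include $p^{s-2}\sqsubseteq p^s$.

The messages tracked in this induction change only $O(n)$ times before $t$. If they are unchanged at two consecutive times, the whole state repeats with period 2. This proves statement 3. □

We may now suppose that $t=O(n)$. Let $z$ send a bad message at time $t$, and let $\Pi$ be the set of directed edges of $H$ with positive messages at time $t-2$.

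Say that $w$ is *closed to* $f$ if $\Pi$ contains an edge $f'\to w$ with $f'\ne f$. By Lemma 3.2(1) and $a^1\le1$, for non-isolated $w$ this is equivalent to $a^{t-1}_{w\to f}<0$. A non-isolated node on the side of $z$ is *stranded* if all its neighbors are closed to it. In particular, $z$ is stranded.

By Lemma 3.2(2), $\Pi$ is still positive at time $t$. So for each $f\to w$ in $\Pi$, every other neighbor of $f$ is closed to $f$. This yields the following implication.

> (∗) Suppose $\Pi$ is positive at time $s$, and all non-edges into $f$ carry nonpositive messages at time $s+1$. Then at time $s+2$ the edges of $\Pi$ leaving $f$ are positive, and $f$ is open if it is stranded or isolated.

Taking $s=t-2$ shows that every stranded node is open at time $t$. If there are two, then $a^{t+1}\le0$ and (∗) applies again, indefinitely. Lemma 3.1(2) finishes this case.

Suppose $z$ is the only stranded node. For each neighbor $w$ of $z$, choose $f(w)\ne z$ with $f(w)\to w$ in $\Pi$. Since $f(w)$ is not stranded, $w$ is its unique neighbor that is not closed to it. Thus $f$ is injective and no edge of $\Pi$ leaves $z$.

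The node $z$ has at least two neighbors. To see this, suppose $w$ is its only neighbor. Since $a^{t-2}_{z\to w}\le0$, some non-edge into $z$ was positive at time $t-3$. This forces $t=4$, with an open isolated column at time 1. But then $a^2_{f(w)\to w}\le0$, a contradiction.

Since $z$ is open at time $t$, all messages at time $t+1$ not addressed to $z$ are nonpositive, and each message $w\to f(w)$ is negative. At time $t+2$, therefore, $\Pi$ is positive and every $f(w)$ is open. There are at least two of these nodes, so $a^{t+3}\le0$.

Now suppose $\Pi$ is positive at time $s$ and $a^{s+1}\le0$. At time $s+2$, all messages are nonnegative, $\Pi$ is positive, and $z$ is open. If $H$ has isolated nodes, one lies on the side of $z$ and is also open. Otherwise every node on the opposite side has a neighbor other than $z$. Either way, each opposite node receives two nonpositive prices, so $a^{s+3}\le0$. By induction from $s=t+2$, Lemma 3.1(2) applies.

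Each run thus has transient $O(n)$. Its period divides 4 in Case B, divides 6 in Case C, and is 2 otherwise. Case B requires isolated nodes on exactly one side, and Case C requires them on both. The two runs cannot combine these cases, so $P\le6$. □

## 7 CONCLUSION

For 0/1 weights, the linear bound of Huang and Jebara survives ties, as a bound on the time to reach a short cycle, exactly when $b\in\{1,n-1\}$. For every other degree, the worst transient and period are $2^{\Theta(n)}$. Theorem 3 concerns the messages only and does not say that the final beliefs identify an optimum.

We have not determined the constant in the exponent or the true dependence on $W$. In particular, we do not know whether periods are $2^{O(n)}$ for arbitrary weights. The proofs also rely on the standard initialization and on synchronous updates without damping, and they leave other variants open.

## References

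[1] M. Bayati, C. Borgs, J. Chayes, and R. Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM Journal on Discrete Mathematics*, 25(2), 2011. arXiv:0709.1190.

[2] M. Bayati, D. Shah, and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. *IEEE Transactions on Information Theory*, 54(3), 2008.

[3] G. Even and N. Halabi. Analysis of the min-sum algorithm for packing and covering problems via linear programming. arXiv:1302.3518, 2013.

[4] L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2), 1977.

[5] S. Golomb. *Shift Register Sequences*. Holden-Day, 1967.

[6] M. Holldack. Max-product for maximum weight matching – revisited. arXiv:1805.06282, 2018.

[7] B. Huang and T. Jebara. Loopy belief propagation for bipartite maximum weight b-matching. In *Proc. AISTATS*, 2007.

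[8] R. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *Proc. FOCS*, 1981.

[9] B. Lemmens and M. Scheutzow. On the dynamics of sup-norm non-expansive maps. *Ergodic Theory and Dynamical Systems*, 25(3), 2005.

[10] S. Sanghavi, D. Malioutov, and A. Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. *IEEE Transactions on Information Theory*, 57(4), 2011.

[11] L. Zdeborová and M. Mézard. The number of matchings in random graphs. *Journal of Statistical Mechanics*, P05003, 2006.
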